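# Uniform Approximation of Sliced Wasserstein Distances with Fixed Directions on Spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many fixed projection directions are needed to approximate the sliced Wasserstein distance for all pairs of probability measures on $\mathbb R^d$ simultaneously. We prove that one set of $O(d/\varepsilon^2)$ directions approximates the normalized distance $SW_1$ within $\varepsilon$ for all measures with bounded first moment. The same holds for $SW_p^p$, $1<p\le2$, under a bounded fifth moment. Conversely, when $1/\varepsilon$ is at most polynomial in $d$, every set of $o(d/\varepsilon^2)$ directions admits two measures at distance at least $\varepsilon$ whose projections on these directions are identical. In this range, no quadrature rule and no nonlinear use of the projections improves on independent uniform directions for $SW_1$ by more than a constant factor.

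## 1 Introduction

Generative modeling, texture synthesis and learning from point clouds all require repeated comparisons of probability measures. A standard tool is the sliced Wasserstein distance [5, 19], which averages one-dimensional transport costs over a sphere of directions. In computations, this average is replaced by a sum over $N$ directions. The directions must often be fixed in advance, for instance when measures are stored through their projections, when a kernel is built from them [4, 10], or when a deterministic loss is minimized [21].

For one given pair of measures, random directions have error $O(N^{-1/2})$ [17], and several spherical quadrature rules have been proposed to reduce it [13, 18, 20]. A bound for a given pair does not cover measures that depend on the directions, such as a model fitted to the discretized loss. That requires a bound over all measures at once. The usual routes to such a bound are costly. Lipschitz continuity in the direction gives only the rate $N^{-1/(d-1)}$, and a union bound over measures with $n$ atoms requires $N$ to grow like $nd$.

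We ask for the true number of directions. Our answer rests on three observations. First, the one-dimensional cost is Lipschitz in distribution functions, which are linear in the measures. A contraction inequality therefore replaces the supremum over measures by a supremum over single points. Second, extreme quantiles, which obstruct this argument for $p>1$, are central quantiles of a maximum of independent samples. Third, there are signed measures whose projections are all multiples of one fixed measure. They turn equality of two entire projections into a single linear equation.

These observations lead to three contributions. We prove the uniform rate $\sqrt{d/N}$ for $1\le p\le2$, with absolute constants and no logarithms. We prove lower bounds for arbitrary directions and arbitrary processing of the projections; for polynomially many directions, they match in order for $p=1$ and in exponent for $1<p\le2$. Finally, in every fixed dimension $d\ge3$, we give a positive quadrature rule whose uniform error on boundedly supported measures decays faster than $N^{-1/2}$.

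Section 2 formulates the problem. Section 3 states the results and compares them with earlier work. Section 4 develops the tools, and Section 5 proves the theorems. Two routine lemmas are proved in the Appendix.

## 2 Sliced Wasserstein Distances with Fixed Directions

Throughout, $d\ge2$. The letters $C,c$ denote positive absolute constants that may change between occurrences, and subscripts indicate dependence on parameters.

### 2.1 Projections and sliced distances

Let $\sigma$ be the uniform probability measure on $\mathbb S=\{\theta\in\mathbb R^d:|\theta|=\sqrt d\}$. Write $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ for the sub-Gaussian and sub-exponential norms. For $\theta\sim\sigma$ we have $E(\theta\cdot x)^2=|x|^2$ and $\|\theta\cdot x\|_{\psi_2}\le C|x|$. Every function $F$ on $\mathbb S^N$ that is $1$-Lipschitz in the Euclidean metric satisfies [11]

$$\sigma^{\otimes N}\{F>EF+u\}\le e^{-cu^2},\qquad u>0.\tag{1}$$

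For a finite signed measure $\mu$, let $\mu^\theta$ be its image under $x\mapsto\theta\cdot x$. For a probability measure, put $m_q(\mu)=\int|x|^q\,d\mu$, and let $\mathcal P_q=\{\mu:m_q(\mu)\le1\}$. Thus $\mathcal P_5\subset\mathcal P_1$.

For probability measures $\alpha,\beta$ on $\mathbb R$, with distribution functions $F_\alpha,F_\beta$ and quantile functions $q_\alpha,q_\beta$, we have [2]

$$W_p^p(\alpha,\beta)=\int_0^1|q_\alpha-q_\beta|^p\,du,\qquad W_1(\alpha,\beta)=\int_{\mathbb R}|F_\alpha-F_\beta|\,dt.\tag{2}$$

The sliced Wasserstein distance is defined by

$$SW_p^p(\mu,\nu)=\int_{\mathbb S}W_p^p(\mu^\theta,\nu^\theta)\,d\sigma(\theta).$$

This is $d^{p/2}$ times the version with unit directions. With our normalization $SW_2(\delta_x,\delta_y)=|x-y|$, so an additive error has the same meaning in every dimension.

### 2.2 Slicing with a fixed quadrature rule

Given $\theta_1,\dots,\theta_N\in\mathbb S$, put

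$$\widehat{SW}_p^{\,p}(\mu,\nu)=\frac1N\sum_{i=1}^NW_p^p(\mu^{\theta_i},\nu^{\theta_i}),\qquad \Lambda f=\frac1N\sum_{i=1}^Nf(\theta_i)-\int f\,d\sigma .$$

Our upper bounds concern this equal-weight rule. Our lower bounds concern every *$N$-direction method*, by which we mean a choice of $N$ directions together with an arbitrary real function of the projections $(\mu^{\theta_i},\nu^{\theta_i})_{i\le N}$. Let $n_p(\varepsilon,d)$ be the least $N$ for which some such method approximates $SW_p^p(\mu,\nu)$ within $\varepsilon$ for all $\mu,\nu\in\mathcal P_5$.

## 3 Main Results

### 3.1 Approximation capability of fixed directions

**Theorem 1.** Let $N\ge d$ and $0<\delta<1$, and draw $\theta_1,\dots,\theta_N$ independently from $\sigma$. With probability at least $1-\delta$, all probability measures $\mu,\nu$ with finite first moments satisfy

$$\big|\widehat{SW}_1(\mu,\nu)-SW_1(\mu,\nu)\big|\le C\sqrt{\frac{d+\log(1/\delta)}N}\,\big(m_1(\mu)+m_1(\nu)\big).$$

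**Theorem 2.** For the same directions and $1\le p\le2$,

$$E\sup_{\mu,\nu\in\mathcal P_5}\big|\widehat{SW}_p^{\,p}(\mu,\nu)-SW_p^p(\mu,\nu)\big|\le C\sqrt{d/N}.$$

In particular, $n_p(\varepsilon,d)\le Cd/\varepsilon^2$ for $0<\varepsilon\le1$.

These bounds apply directly to training. Let $\mu\in\mathcal P_1$, and let $\hat\nu$ minimize $\widehat{SW}_1(\mu,\cdot)$ over any model $\mathcal G\subset\mathcal P_1$. On the event of Theorem 1,

$$SW_1(\mu,\hat\nu)\le\inf_{\nu\in\mathcal G}SW_1(\mu,\nu)+C\sqrt{\frac{d+\log(1/\delta)}N}.$$

No capacity term for $\mathcal G$ appears. Even an unrestricted generator can overfit the directions only by this amount.

For Dirac masses, Theorem 1 is the classical embedding of $\ell_2^d$ into $\ell_1^N$ with distortion $1+\varepsilon$ and $N=O(d/\varepsilon^2)$ [8]. Passing from points to arbitrary measures thus costs only a constant factor.

The bound of [17] concerns a single pair of measures. The closest uniform results are those of Tanguy, Flamary and Delon [21], who prove uniform convergence and a uniform central limit theorem for a fixed number of atoms. Gallegati et al. [7] state a uniform guarantee for $SW_2^2$ between empirical measures on a bounded set, in terms of the covering numbers of that set. Theorems 1 and 2 involve neither the number of atoms nor the size of the support. To our knowledge, the order $d/\varepsilon^2$ was not known for the normalized distance, even for measures on the unit ball.

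When $d$ is fixed, stratifying the directions gives a better exponent.

**Theorem 3.** Let $d\ge3$ and $1\le p<\infty$. For every $N$ there are $N$ directions such that all probability measures $\mu,\nu$ on the unit ball satisfy

$$\big|\widehat{SW}_p^{\,p}(\mu,\nu)-SW_p^p(\mu,\nu)\big|\le C_{d,p}\,N^{-\frac12-\frac1{d^2-1}}.$$

For three-dimensional point clouds, the setting of [18], this rate is $N^{-5/8}$. We do not claim that the exponent in Theorem 3 is optimal.

### 3.2 Limitations of fixed directions

The next theorem shows that Theorem 1 cannot be improved for polynomially many directions.

**Theorem 4.** For every $A\ge1$ there are $c_A,d_A>0$ with the following property. If $d\ge d_A$ and $d\le N\le d^A$, then for any $\theta_1,\dots,\theta_N\in\mathbb S$ there are $\mu_+,\mu_-\in\mathcal P_5$ such that

$$\mu_+^{\theta_i}=\mu_-^{\theta_i}\quad(1\le i\le N),\qquad SW_1(\mu_+,\mu_-)\ge c_A\sqrt{d/N}.$$

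An $N$-direction method returns the same value on $(\mu_+,\mu_-)$ and on $(\mu_+,\mu_+)$. Since a method may ignore some of its directions, we obtain, after renaming constants,

$$c_A\frac d{\varepsilon^2}\le n_1(\varepsilon,d)\le C\frac d{\varepsilon^2}\qquad\text{for }d\ge d_A,\quad d^{-A}\le\varepsilon\le c_A.$$

The lower bound covers spherical designs, quasi-Monte Carlo points, orthogonal frames, signed weights, and reconstruction of the measures from their projections.

**Theorem 5.** Let $1<p\le2$, $A\ge1$ and $\eta>0$. If $d\ge d_{A,\eta}$ and $d\le N\le d^A$, then for any $\theta_1,\dots,\theta_N\in\mathbb S$ there are $\mu_+,\mu_-,\nu\in\mathcal P_5$ such that $\mu_+^{\theta_i}=\mu_-^{\theta_i}$ for all $i$ and

$$\big|SW_p^p(\mu_+,\nu)-SW_p^p(\mu_-,\nu)\big|\ge c_{A,p,\eta}\,(d/N)^{\frac12+\eta}.$$

It is classical that finitely many projections do not determine a measure. Klebanov and Rachev [9] bound the distance between measures sharing suitably chosen projections, and [22] studies exact recovery of finitely supported measures. Theorems 1 and 4 give a sharp finite form of the Cramér–Wold theorem: for $d\le N\le d^A$, the uncertainty in $SW_1$ left by the best $N$ projections has order $\sqrt{d/N}$.

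Two gaps remain for $p>1$. Theorem 5 loses an arbitrarily small power of $N/d$. Also, our matching exponents concern the loss $SW_p^p$. For its $p$-th root, Theorems 2 and 4 only place the number of directions between the orders $d/\varepsilon^2$ and $d/\varepsilon^{2p}$.

## 4 Linearization Based on Haar Series and Gaussian Mixtures

### 4.1 Haar series and quadrature errors

In this subsection the directions are independent with law $\sigma$, and $N\ge d$. By continuity, suprema over measures may be restricted to finitely supported measures with rational atoms and weights, so they are countable.

The first lemma is symmetrization [12] followed by Maurer's vector-contraction inequality [15].

**Lemma 1.** Let $(f_t)$ be a countable family of integrable functions on $\mathbb S$ that contains $0$. Let $\phi_t$ be measurable maps from $\mathbb S$ into a Hilbert space with orthonormal basis $(u_m)$. Suppose that $|f_t(\theta)-f_{t'}(\theta)|\le\|\phi_t(\theta)-\phi_{t'}(\theta)\|$ for all $t,t',\theta$. Then, with independent uniform signs $\xi_{im}$,

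$$E\sup_t|\Lambda f_t|\le\frac CN\,E\sup_t\sum_{i,m}\xi_{im}\langle\phi_t(\theta_i),u_m\rangle .$$

We apply it with the Haar basis $(H_J)$ of $L^2(\mathbb R)$, indexed by the dyadic intervals. Put $e_s=\mathbf 1_{(0,s)}$ for $s\ge0$ and $e_s=-\mathbf 1_{(s,0)}$ for $s<0$. Define

$$B(s)=\sum_J\xi_J\langle e_s,H_J\rangle .$$

This is a Takagi–Landsberg series with random signs. We write $B_i,B_i^*$ for independent copies of $B$.

**Lemma 2.** We have $\sum_J|\langle e_s-e_t,H_J\rangle|\le C|s-t|^{1/2}$. Hence $B(0)=0$ and $|B(s)-B(t)|\le C|s-t|^{1/2}$ for every choice of signs.

**Lemma 3.** Let $T$ be the ball of radius $r$ in a $D$-dimensional normed space. Let $X_1,\dots,X_N$ be independent copies of a centered continuous process $X$ on $T$. Suppose that

$$\|X(t)\|_{\psi_1}\le L,\qquad\|X(t)-X(t')\|_{\psi_1}\le L(\|t-t'\|/r)^{1/2}.$$

Then $E\sup_{t\in T}|\sum_iX_i(t)|\le CL(\sqrt{ND}+D)$.

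Both lemmas are proved in the Appendix. To verify the hypothesis of Lemma 3, we use the following consequence of Hölder's inequality for moments:

$$\big\||Y|^{1/2}|Z|^{3/2}\big\|_{\psi_1}\le C\|Y\|_{\psi_2}^{1/2}\|Z\|_{\psi_2}^{3/2}.\tag{3}$$

We first treat one spatial scale of $W_1$. For a finitely supported signed measure $\rho$, put

$$f_\rho(\theta)=\int_1^2|\rho\{x:\theta\cdot x>t\}|\,dt,\qquad\omega(x)=\min\{|x|^{3/2},|x|^{3/4}\}.$$

**Proposition 1.** Let $\Delta=\sup\{|\Lambda f_\rho|:\int\omega\,d|\rho|\le1\}$. Then $E\Delta\le C\sqrt{d/N}$.

*Proof.* Let $\kappa(z)=\min\{(z-1)_+,1\}$ and $\phi_\rho(\theta)=\int e_{\kappa(\theta\cdot x)}\,d\rho(x)$. The function $\phi_\rho(\theta)$ is supported in $[0,1]$ and its $L^1$ norm is $f_\rho(\theta)$. Therefore

$$|f_\rho(\theta)-f_{\rho'}(\theta)|\le\|\phi_\rho(\theta)-\phi_{\rho'}(\theta)\|_2 .$$

The process in Lemma 1 is linear in $\rho$, so

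$$E\Delta\le\frac CN\,E\sup_{x\ne0}\frac{|S(x)|}{\omega(x)},\qquad S(x)=\sum_{i=1}^NB_i(\kappa(\theta_i\cdot x)).\tag{4}$$

Since $\kappa$ is $1$-Lipschitz and vanishes on $(-\infty,1]$,

$$|\kappa(a)-\kappa(b)|\le|a-b|\min\{1,(|a|+|b|)^3\}.$$

By Lemma 2 and (3), for $|x|,|y|\le r$,

$$\|B(\kappa(\theta\cdot x))-B(\kappa(\theta\cdot y))\|_{\psi_1}\le C|x-y|^{1/2}\min\{1,r^{3/2}\}.$$

This process is centered and vanishes at $x=0$. Lemma 3 and $N\ge d$ give

$$E\sup_{|x|\le r}|S(x)|\le C\min\{r^{1/2},r^2\}\sqrt{Nd}.$$

The shell $2^{j-1}<|x|\le2^j$ thus contributes at most $C\min\{2^{-j/4},2^{j/2}\}\sqrt{d/N}$ to (4). Summing over $j\in\mathbb Z$ proves the proposition. ∎

For $p>1$ we decompose by quantile level. For an integer $k\ge2$, put

$$f^k_{\mu\nu}(\theta)=\int_{1-1/k}^{1-1/(2k)}|q_{\mu^\theta}-q_{\nu^\theta}|^p\,du,\qquad g^k_{\mu\nu}(\theta)=\int_{1-1/k}^{1}|q_{\mu^\theta}-q_{\nu^\theta}|^p\,du .$$

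**Proposition 2.** Let $1\le p\le2$ and $2\le k\le4N/d$. With suprema over $\mu,\nu\in\mathcal P_5$,

$$E\sup|\Lambda f^k_{\mu\nu}|\le Ck^{-1/20}\log k\,\sqrt{d/N},\qquad E\sup|\Lambda g^k_{\mu\nu}|\le Ck^{-11/20}\log k .$$

*Proof. Step 1: passing to maxima.* For a list $K=(x_1,\dots,x_k,y_1,\dots,y_k)$ of points, define the following functions of $\theta$:

$$U_K=\max_j\theta\cdot x_j,\qquad U_K^*=\max_j\theta\cdot y_j,\qquad Z_K=1+\max_{z\in K}|\theta\cdot z|.$$

Fix $\theta$ and draw $K$ from $\mu^{\otimes k}\otimes\nu^{\otimes k}$. Let $q,q^*$ be the quantile functions of $U_K,U_K^*$, and put

$$\zeta=E_KZ_K^{1/2}\ge1,\qquad G=E_Ke_{U_K},\qquad G^*=E_Ke_{U_K^*}.$$

Since $\|e_s\|_2=|s|^{1/2}$, we have $\|G\|_2,\|G^*\|_2\le\zeta$. Moreover, $\mathbf 1_{(0,\infty)}-G$ is almost everywhere the distribution function of $U_K$.

We have $q(v)=q_{\mu^\theta}(v^{1/k})$, and likewise for $q^*$. The substitution $v=u^k$ gives

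$$kf^k_{\mu\nu}(\theta)=\int_{I_k}v^{1/k-1}|q(v)-q^*(v)|^p\,dv,$$

where $I_k=[(1-\frac1k)^k,(1-\frac1{2k})^k]\subset[\frac14,\frac23]$. On $I_k$ the weight $v^{1/k-1}$ is at most $4$. Markov's inequality gives $P_K(Z_K>25\zeta^2)\le1/5$, so $|q|,|q^*|\le25\zeta^2$ on $I_k$.

*Step 2: a Lipschitz bound.* Use primes for a second pair $(\mu',\nu')$ at the same $\theta$, and assume by symmetry that $\zeta\ge\zeta'$. The area between two quantile functions is also the area between the distribution functions. Hence

$$\int_{I_k}|q-q'|\,dv\le\int_{|t|\le25\zeta^2}|G-G'|\,dt\le C\zeta\|G-G'\|_2,$$

and the same holds for the starred quantities. As $\zeta^{2(p-1)}\le\zeta^2$, it follows that

$$k|f^k_{\mu\nu}-f^k_{\mu'\nu'}|\le C\zeta^3\big(\|G-G'\|_2+\|G^*-G^{*\prime}\|_2\big).$$

Furthermore,

$$\zeta^3\|G-G'\|_2\le\|\zeta^3G-\zeta'^3G'\|_2+(\zeta^3-\zeta'^3)\zeta'\le\|\zeta^3G-\zeta'^3G'\|_2+\zeta^4-\zeta'^4 .$$

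Thus Lemma 1 applies to the functions $kf^k_{\mu\nu}$, with

$$\phi_{\mu\nu}=C(\zeta^3G,\ \zeta^3G^*,\ \zeta^4)\in L^2(\mathbb R)\oplus L^2(\mathbb R)\oplus\mathbb R .$$

*Step 3: linearization.* A product of expectations is an expectation over independent copies. The process in Lemma 1 therefore equals $C\,E_{\mathbf K}S(\mathbf K)$, where $\mathbf K=(K_1,\dots,K_4)$ consists of four independent lists and

$$S(\mathbf K)=\sum_{i=1}^N\Big[(Z_{K_1}Z_{K_2}Z_{K_3})^{1/2}\big(B_i(U_{K_4})+B_i^*(U^*_{K_4})+\xi_iZ_{K_4}^{1/2}\big)\Big]_{\theta=\theta_i}.$$

View $\mathbf K$ as an element of $(\mathbb R^d)^{8k}$, normed by the largest Euclidean norm of its points. Let $\mathbf K,\mathbf K'$ lie in the ball of radius $r\ge1$. Let $\bar Z$ be one plus the largest $|\theta\cdot z|$ over their points. Let $Y$ be the largest $|\theta\cdot(z-z')|$ over corresponding points. Then

$$\|\bar Z\|_{\psi_2}\le Cr\sqrt{\log k},\qquad\|Y\|_{\psi_2}\le C\|\mathbf K-\mathbf K'\|\sqrt{\log k}.$$

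By Lemma 2, each of the four factors in a summand of $S$ is bounded by $C\bar Z^{1/2}$ and changes by at most $CY^{1/2}$. By (3), Lemma 3 applies with $L=Cr^2\log k$ and $D=8kd\le32N$. Summing over the radii $r=1,2,4,\dots$ gives

$$E\sup_{\mathbf K}\frac{|S(\mathbf K)|}{(1+\|\mathbf K\|)^{9/4}}\le C\log k\,\sqrt{Nkd}.$$

For $\mu,\nu\in\mathcal P_5$ we have $E_{\mathbf K}\|\mathbf K\|^5\le8k$, and hence

$$E_{\mathbf K}(1+\|\mathbf K\|)^{9/4}\le Ck^{9/20}.\tag{5}$$

Multiplying the last two bounds and dividing by $kN$ proves the first assertion.

*Step 4: the tail.* We have

$$E_KU_K^2=\int_0^1ku^{k-1}q_{\mu^\theta}^2\,du\ge\frac k4\int_{1-1/k}^1q_{\mu^\theta}^2\,du,$$

and likewise for $\nu$. Since $|a-b|^p\le1+2a^2+2b^2$, this gives $0\le g^k_{\mu\nu}\le Ck^{-1}E_KZ_K^2$.

For $r\ge1$ and $\|K\|\le r$, we have $\int Z_K^2\,d\sigma\le Cr^2\log k$. Lemma 3 applies to $Z_K^2-\int Z_K^2\,d\sigma$ with $L=Cr^2\log k$ and $D=2kd\le8N$. Consequently,

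$$E\sup_{\|K\|\le r}\Big(\frac1N\sum_iZ_K(\theta_i)^2+\int Z_K^2\,d\sigma\Big)\le Cr^2\log k .$$

Summing over radii as in Step 3 and using (5) proves the second assertion. ∎

### 4.2 Measures with proportional projections

For $|v|\le1$ and $\lambda\ne0$, put

$$a_v(\theta)=\frac1{1+(\theta\cdot v)^2},\qquad\chi(\lambda)=\frac{(1-e^{-\lambda^2/2})^4}{\lambda^2/2}.$$

**Proposition 3.** There is a finite signed measure $\pi$ on $\mathbb R$ with Fourier transform $\chi$. For every $|v|\le1$ there is a symmetric signed measure $\rho_v$ on $\mathbb R^d$ such that

$$\rho_v^\theta=a_v(\theta)\,\pi\quad\text{for all }\theta\in\mathbb S,\qquad\int(1+|x|)^5\,d|\rho_v|\le C_0,$$

where $C_0\ge1$ is absolute. The measure $\pi$ has zero mass and zero second moment.

*Proof.* Let $\gamma_s$ be the density of $\mathcal N(0,s)$. Define

$$\tau(y,r)=\sum_{j=0}^4(-1)^j\binom4j\gamma_{r-j}(y)\mathbf 1_{r>j},\qquad\rho_v=\int_0^\infty\!\!\int_{\mathbb R}\mathcal N\Big(yv,\frac rdI\Big)\,\tau(y,r)\,dy\,dr .$$

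For $r\ge8$, the fourth difference $\tau(\cdot,r)$ is an average of $\partial_s^4\gamma_s$ over $s\in[r-4,r]$. We have $\partial_s^4\gamma_s(y)=s^{-4}P(y/\sqrt s)\gamma_s(y)$ for a fixed polynomial $P$. Therefore

$$\int(1+|y|+\sqrt r)^5|\tau(y,r)|\,dy\le Cr^{-3/2}.$$

For $r<8$ this integral is bounded. The fifth moment of $\mathcal N(yv,\frac rdI)$ is at most $C(|y|+\sqrt r)^5$, which proves the moment bound. Symmetry holds because $\tau$ is even in $y$.

Put $z=\theta\cdot v$ and $w=\lambda^2/2>0$. The projection of $\mathcal N(yv,\frac rdI)$ is $\mathcal N(yz,r)$. The Fourier transform of $\rho_v^\theta$ at $\lambda$ is therefore

$$\sum_{j=0}^4(-1)^j\binom4j\int_j^\infty e^{-(r-j)wz^2-rw}\,dr=\frac{(1-e^{-w})^4}{w(1+z^2)}=a_v(\theta)\chi(\lambda).$$

Take $\pi=\rho_0^\theta$. Its mass and second moment vanish because $\chi(\lambda)=O(\lambda^6)$. ∎

We next combine the functions $a_v$ into nearly orthogonal ones. Norms and inner products of functions on $\mathbb S$ refer to $\sigma$.

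**Lemma 4.** Let $\ell\ge4$ be even and $d\ge d_\ell$. For each unit vector $v$ there is a function $b_v$ in the absolutely convex hull of $\{a_u:|u|\le1\}$ such that:

1. $|b_v|\le1$ and $\|b_v-b_{v'}\|_2\le|v-v'|$;
2. for each $\theta$, the mean of $b_v(\theta)$ over uniform $v$ is zero;
3. $\beta:=\|b_v\|_2^2$ does not depend on $v$, and $\beta\ge c_\ell$;
4. $|\langle b_v,b_{v'}\rangle|\le C_\ell\big((v\cdot v')^\ell+d^{-\ell/2}\big)$.

*Proof.* Choose $\varphi(z)=\sum_{j=1}^{\ell+1}t_j/(1+z^2/j^2)$, with $\sum|t_j|=1$, orthogonal to all polynomials of degree below $\ell$ under the law of $\theta\cdot v$. This is possible because there are only $\ell$ linear conditions. Put $b_v(\theta)=\varphi(\theta\cdot v)$.

Property 1 follows from $|\varphi|,|\varphi'|\le1$, and property 2 from orthogonality to constants.

As $d\to\infty$, the law of $\theta\cdot v$ tends to $\mathcal N(0,1)$. The Gram matrix of the linearly independent functions $1/(1+z^2/j^2)$ thus tends to a positive definite matrix. This proves property 3.

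Let $P_j$ be the Gegenbauer polynomials of the unit sphere of $\mathbb R^d$, normalized by $P_j(1)=1$. The Funk–Hecke formula and Laplace's integral [16] give

$$\langle b_v,b_{v'}\rangle=\sum_{j\ge\ell}\alpha_j^2P_j(v\cdot v'),\qquad P_j(t)=E\big(t+i\sqrt{1-t^2}\,u_1\big)^j .$$

Here $\sum\alpha_j^2=\beta\le1$, and $u$ is uniform on the unit sphere of $\mathbb R^{d-1}$. The complex number in parentheses has modulus at most one. So for $j\ge\ell$,

$$|P_j(t)|\le E(t^2+u_1^2)^{\ell/2}\le C_\ell(t^\ell+d^{-\ell/2}),$$

which proves property 4. ∎

**Proposition 4.** Let $\ell\ge4$ be even and $d\ge d_\ell$, and let $s$ be an integer with $1\le s\le d^{\ell/2-1}$. There are at least $e^{c_\ell sd}$ functions of the form $b_V=\frac1s\sum_{j=1}^sb_{v_j}$ whose pairwise $L^1$ distances are at least $c_\ell s^{-1/2}$.

*Proof.* Draw the unit vectors $V=(v_1,\dots,v_s)$ independently and uniformly. Call $V$ good if

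$$\sup_{|u|\le1}\sum_j(u\cdot v_j)^\ell\le C_\ell,\qquad\|b_V\|_4^4\le\frac{30}{s^2},\qquad\|b_V\|_2^2\ge\frac{3\beta}{4s}.\tag{6}$$

Each condition holds with probability at least $0.9$, by Markov's inequality and the following estimates.

For the first, Chevet's inequality [12] bounds the expected $\ell_2\to\ell_\ell$ norm of an $s\times d$ standard Gaussian matrix by $\sqrt d+C_\ell s^{1/\ell}\le C_\ell\sqrt d$. Condition on the directions of its rows and apply Jensen's inequality. This bounds the expected norm of the matrix with rows $v_j$ by $C_\ell$.

For the second, properties 1 and 2 of Lemma 4 give $E\|b_V\|_4^4\le3/s^2$.

For the third, the diagonal terms of $s^2\|b_V\|_2^2$ sum to $s\beta$, while property 4 gives

$$E\sum_{j\ne j'}|\langle b_{v_j},b_{v_{j'}}\rangle|\le C_\ell s^2d^{-\ell/2}\le C_\ell s/d .$$

Now fix a good $V$ and draw $V'$ at random. Property 4 gives

$$s\langle b_V,b_{V'}\rangle\le C_\ell\big(F(V')+1/d\big),\qquad F(V')=\frac1s\sum_{j,j'}(v_j\cdot v'_{j'})^\ell .$$

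We have $EF\le C_\ell/d$. By the first condition in (6), the map $u\mapsto\sum_j(v_j\cdot u)^\ell$ is $C_\ell$-Lipschitz on the unit ball. Hence $F$ is $C_\ell(sd)^{-1/2}$-Lipschitz as a function of $\sqrt d\,V'\in\mathbb S^s$. For large $d$, (1) yields

$$P\{\langle b_V,b_{V'}\rangle>\beta/(4s)\}\le e^{-c_\ell sd}.$$

Good lists have probability at least $0.7$. We can therefore select greedily at least $0.7e^{c_\ell sd}$ good lists with pairwise inner products at most $\beta/(4s)$. The difference $f$ of two selected functions satisfies $\|f\|_2^2\ge\beta/s$ and $\|f\|_4\le Cs^{-1/2}$. Hölder's inequality gives

$$\|f\|_1\ge\|f\|_2^3/\|f\|_4^2\ge c_\ell s^{-1/2}.$$

Adjusting $c_\ell$ and $d_\ell$ absorbs the factor $0.7$. ∎

## 5 Proofs

### 5.1 Proof of Theorem 1

By approximation in $W_1$, we may assume that $\mu$ and $\nu$ are finitely supported. Let $\rho_j$ and $\tilde\rho_j$ be the images of $\mu-\nu$ under $x\mapsto2^{-j}x$ and $x\mapsto-2^{-j}x$. Splitting the second integral in (2) into dyadic intervals gives

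$$W_1(\mu^\theta,\nu^\theta)=\sum_{j\in\mathbb Z}2^j\big(f_{\rho_j}(\theta)+f_{\tilde\rho_j}(\theta)\big).$$

By homogeneity, $|\Lambda f_\rho|\le\Delta\int\omega\,d|\rho|$. The same random variable $\Delta$ thus controls every scale. Since $\sum_j2^j\omega(2^{-j}x)\le C|x|$, we obtain

$$|\widehat{SW}_1(\mu,\nu)-SW_1(\mu,\nu)|\le C\Delta\,\big(m_1(\mu)+m_1(\nu)\big).$$

Let $F$ be the supremum of the left side over pairs with $m_1(\mu)+m_1(\nu)\le1$. Proposition 1 gives $EF\le C\sqrt{d/N}$. For each such pair, $\theta\mapsto W_1(\mu^\theta,\nu^\theta)$ is $1$-Lipschitz, so $F$ is $N^{-1/2}$-Lipschitz on $\mathbb S^N$. Inequality (1) proves the theorem for these pairs. The general case follows by dilation. ∎

### 5.2 Proof of Theorem 2

Let $k_0$ be the smallest power of two with $k_0\ge2N/d$. The part of $W_p^p(\mu^\theta,\nu^\theta)$ coming from quantile levels $u\ge1/2$ equals

$$g^{k_0}_{\mu\nu}(\theta)+\sum_kf^k_{\mu\nu}(\theta),$$

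where the sum runs over powers of two with $2\le k<k_0$. By Proposition 2, its expected uniform quadrature error is at most

$$Ck_0^{-11/20}\log k_0+C\sqrt{d/N}\sum_{j\ge1}j2^{-j/20}\le C\sqrt{d/N}.$$

Reflecting both measures through the origin preserves $\mathcal P_5$ and exchanges the levels $u$ and $1-u$. The levels $u<1/2$ therefore obey the same bound. ∎

### 5.3 Proof of Theorem 3

We use classical stratified sampling. In this proof, constants may depend on $d$ and $p$. Partition $\mathbb S$ into $N$ cells of equal measure and diameter at most $Ch$, where $h=N^{-1/(d-1)}$ [14]. Fix a point $z_i$ in cell $i$, and draw $\theta_i$ uniformly from that cell, independently over $i$.

Let $f(\theta)=W_p^p(\mu^\theta,\nu^\theta)$ and $y_i=f(\theta_i)-f(z_i)$. Then $\Lambda f=\frac1N\sum_i(y_i-Ey_i)$, and $|y_i|\le Ch$ because $f$ is Lipschitz. After symmetrization and conditioning on the directions, it suffices to bound the Rademacher average of the set of vectors $y$.

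Let $Q$ be the product of the uniform law on the $2N$ points $\theta_i,z_i$ and the uniform law on $[-\sqrt d,\sqrt d]$. For $|x|\le1$, consider the functions $(\theta,t)\mapsto\mathbf 1\{\theta\cdot x\le t\}$. Their $L^2(Q)$ distances are at most $|x-x'|^{1/2}$, so their covering numbers are at most $C\varepsilon^{-2d}$.

By [23, Theorem 2.6.9], if a uniformly bounded class has covering numbers $O(\varepsilon^{-V})$, then its closed convex hull has entropy $O(\varepsilon^{-2V/(V+2)})$. Here the hull has entropy at most $C\varepsilon^{-2d/(d+1)}$, and it contains every function $F_{\mu^\theta}(t)$.

By (2), $f(\theta)$ is Lipschitz in $(F_{\mu^\theta},F_{\nu^\theta})$ for the $L^2[-\sqrt d,\sqrt d]$ norm. The same entropy bound thus holds for the vectors $y$ in the normalized Euclidean norm. Dudley's inequality [12] gives

$$E\sup_{\mu,\nu}|\Lambda f|\le\frac C{\sqrt N}\int_0^{Ch}\varepsilon^{-d/(d+1)}\,d\varepsilon\le CN^{-1/2}h^{1/(d+1)}.$$

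Some realization of the directions satisfies this bound. ∎

### 5.4 Proof of Theorem 4

We pass from entropy to a width by the covering argument behind Carl's inequality [3]; see also [6].

Take $\ell=2\lceil A\rceil+2$, and let $s\le d^A$ be an integer to be chosen. Proposition 4 gives at least $e^{c_1sd}$ functions at pairwise $L^1$ distance at least $c_2s^{-1/2}$, where $c_1,c_2$ depend only on $A$. Let $\mathcal K$ be the absolutely convex hull of the finitely many $b_v$ occurring in them. Put

$$Ta=(a(\theta_i))_{i\le N},\qquad R=\max\{\|a\|_1:a\in\mathcal K,\ Ta=0\}.$$

By property 1 of Lemma 4 and Dudley's inequality, the Gaussian width of $\{\pm b_v\}$ in $L^2(\sigma)$ is at most $C\sqrt d$. The same then holds for $\mathcal K$. By Sudakov's inequality [12], $\mathcal K$ is covered by $e^{Cd/\varepsilon^2}$ balls of radius $\varepsilon$ in $L^2$, and hence in $L^1$. Choose $C_1\ge c_2$, depending only on $A$, so that $e^{c_1sd/3}$ balls of radius $C_1s^{-1/2}$ suffice.

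Set $t=c_2/(4C_1)$. The set $T\mathcal K$ is the unit ball of a normed space of dimension at most $N$. It therefore has a $t$-net, in that norm, with at most $(3/t)^N$ points. Lift this net to a set $\mathcal M\subset\mathcal K$. Every $a\in\mathcal K$ can then be written as

$$a=b+tu+z,\qquad b\in\mathcal M,\quad u\in\mathcal K,\quad z\in3\mathcal K,\quad Tz=0 .$$

Consequently, $\mathcal K$ is covered by $(3/t)^Ne^{c_1sd/3}$ balls in $L^1$ of radius $3R+\frac14c_2s^{-1/2}$.

Now take $s=\lceil3N\log(3/t)/(c_1d)\rceil$. Then $s\le C_AN/d\le d^A$ for large $d$, and the number of balls is at most $e^{2c_1sd/3}$. Two of the separated functions lie in the same ball, so

$$c_2s^{-1/2}\le6R+\tfrac12c_2s^{-1/2}.$$

This gives $R\ge c_A\sqrt{d/N}$.

Let $a$ attain $R$. It is an absolutely convex combination of functions $a_v$. Let $\rho$ be the same combination of the measures $\rho_v$. By Proposition 3, $\rho^\theta=a(\theta)\pi$, the mass of $\rho$ is zero, and $\int(1+|x|)^5\,d|\rho|\le C_0$. With the Jordan decomposition $\rho=\rho_+-\rho_-$, define

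$$\mu_\pm=\frac{\rho_\pm}{C_0}+\Big(1-\frac{\rho_+(\mathbb R^d)}{C_0}\Big)\delta_0\in\mathcal P_5.\tag{7}$$

Then $\mu_+^\theta-\mu_-^\theta=a(\theta)\pi/C_0$, which vanishes at every $\theta_i$. By (2),

$$SW_1(\mu_+,\mu_-)=\frac R{C_0}\int_{\mathbb R}|\pi((-\infty,y])|\,dy .$$

The integral is a positive absolute constant, which completes the proof. ∎

### 5.5 Proof of Theorem 5

We use the following theorem of Alon [1].

**Lemma 5.** Suppose that a real $n\times n$ matrix has diagonal entries at least $1/2$ and off-diagonal entries at most $\alpha$ in absolute value, where $1/(2\sqrt n)\le\alpha<1/4$. Then its rank is at least $c\log n/(\alpha^2\log(1/\alpha))$.

*Proof of Theorem 5.* We may assume $\eta\le1/2$. Choose an even $\ell\ge4A$ with $(\frac12+\eta)(2-\frac3\ell)\ge1$. Put

$$\varepsilon=c_*(d/N)^{1/2+\eta},\qquad\gamma=\varepsilon^{1/\ell},$$

where $c_*\in(0,1)$ will depend only on $\ell$. For large $d$ we have $\varepsilon\ge d^{-A}\ge d^{-\ell/2}$ and $\gamma\ge d^{-1/4}$.

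Two independent uniform unit vectors satisfy $|v\cdot v'|>\gamma$ with probability at most $2e^{-d\gamma^2/2}$. Hence there are $n=\lfloor e^{d\gamma^2/8}\rfloor$ unit vectors $v_j$ with $|v_j\cdot v_{j'}|\le\gamma$ for $j\ne j'$. By Lemma 4, the matrix $\Gamma_{jj'}=\langle b_{v_j},b_{v_{j'}}\rangle$ has diagonal $\beta$ and off-diagonal entries at most $C_\ell\varepsilon$ in absolute value. Define

$$R=\max\Big\{\int a\,d\sigma:\ a=\sum_{j,j'}t_{jj'}b_{v_j}b_{v_{j'}},\ \ \sum_{j,j'}|t_{jj'}|\le1,\ \ a(\theta_i)=0\text{ for all }i\Big\}.$$

By duality between $\ell_1$ and $\ell_\infty$, the matrix $\Gamma$ is within $R$, entrywise, of a linear combination $M$ of the $N$ rank-one matrices $\big(b_{v_j}(\theta_i)b_{v_{j'}}(\theta_i)\big)_{jj'}$.

Suppose that $R\le\varepsilon$. For small $c_*$ and large $d$, Lemma 5 applies to $M/\beta$ with $\alpha=C_\ell\varepsilon$. It gives

$$N\ge\frac{c_\ell\,d\,\varepsilon^{2/\ell}}{\varepsilon^2\log(1/\varepsilon)}\ge c'_\ell\,d\,\varepsilon^{-(2-3/\ell)}\ge\frac{c'_\ell}{c_*}N .$$

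This is false once $c_*<c'_\ell$. Thus $R>\varepsilon$.

Let $a$ attain $R$. It is an absolutely convex combination of products $a_ua_{u'}$. Let $\rho$ be the same combination of the convolutions $\rho_u*\rho_{u'}$. Then $\rho$ is symmetric, and

$$\rho^\theta=a(\theta)\,\pi*\pi,\qquad\int(1+|x|)^5\,d|\rho|\le C_0^2 .$$

Define $\mu_\pm$ by (7), with $C_0^2$ in place of $C_0$. These measures are symmetric and have equal projections at every $\theta_i$.

For $1\le r<2$, the identity $|y|^r=c_r\int(1-\cos\lambda y)|\lambda|^{-1-r}\,d\lambda$ gives

$$J_r:=\int|y|^r\,d(\pi*\pi)(y)=-c_r\int\frac{\chi(\lambda)^2}{|\lambda|^{1+r}}\,d\lambda<0 .$$

If $p<2$, take $\nu=\delta_0$. Then $SW_p^p(\mu_+,\nu)-SW_p^p(\mu_-,\nu)=RJ_p/C_0^2$, as required.

If $p=2$, let $\nu_u=\frac12(\delta_u+\delta_{-u})$ for a unit vector $u$. By symmetry and (2),

$$W_2^2(\mu_\pm^\theta,\nu_u^\theta)=\int y^2\,d\mu_\pm^\theta+(\theta\cdot u)^2-2|\theta\cdot u|\int|y|\,d\mu_\pm^\theta .$$

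The measure $\pi*\pi$ has zero second moment, so

$$SW_2^2(\mu_+,\nu_u)-SW_2^2(\mu_-,\nu_u)=\frac{2|J_1|}{C_0^2}\int|\theta\cdot u|\,a(\theta)\,d\sigma(\theta).$$

The mean of $|\theta\cdot u|$ over uniform $u$ does not depend on $\theta$ and is at least $c$. The right side therefore has mean at least $cR$, and some $u$ gives the asserted gap. ∎

## Appendix: Proofs of Lemma 2 and Lemma 3

*Proof of Lemma 2.* Up to sign and a null set, $e_s-e_t$ is the indicator of the interval between $s$ and $t$. A Haar function has mean zero, so its inner product with this indicator vanishes unless $s$ or $t$ lies in the interior of $J$. At each length $2^j$ there are at most two such intervals. Each contributes at most $\min\{2^{j/2},|s-t|2^{-j/2}\}$. The sum over $j\in\mathbb Z$ is at most $C|s-t|^{1/2}$. ∎

*Proof of Lemma 3.* Consider $n$ sums, each of $N$ independent centered variables with $\psi_1$ norm at most $a$. By Bernstein's inequality and a union bound, their largest absolute value has expectation at most $Ca(\sqrt{N\log2n}+\log2n)$.

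Take $2^{-j}r$-nets $T_j$ of $T$ with $|T_j|\le(3\cdot2^j)^D$ and $T_0=\{0\}$. Write $\sum_iX_i(t)$ as a telescoping series along nearest points of these nets. At level $j$ there are at most $(3\cdot2^j)^{2D}$ increments, each with $a\le CL2^{-j/2}$. The expected supremum is therefore at most

$$CL\sum_{j\ge0}2^{-j/2}\big(\sqrt{ND(j+1)}+D(j+1)\big)\le CL(\sqrt{ND}+D).\qquad∎$$
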